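\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbf{I}}
\newcommand{\Dr}{\mathbb{D}_{\rho}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Price of Sharing One Variable in Federated Learning on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FedCET algorithm of Liu and Wang converges linearly on heterogeneous data while sharing one variable, where earlier drift corrections share two. We show that this saving can cost an unbounded factor in communication. Consider least-squares problems with condition number $\kappa$ whose local Hessians agree with an unknown matrix up to a factor $\chi$. With two shared variables, $O(\sqrt{\chi})$ rounds per digit of accuracy suffice for every $\kappa$. We prove that, for $\kappa=\chi^m$ and large $\chi$, every linear time-invariant algorithm whose clients follow a common rule and share one variable needs order $\chi^{(1+1/2+\cdots+1/m)/2}$ rounds per digit, whatever its memory and local computation. Two clients in dimension two already force this. We also construct one-variable algorithms whose exponent is optimal up to a factor $1.45$. For fixed $\chi$, they replace the known $\sqrt{\kappa}$ rounds by a power of $\log\kappa$. The bounds meet in two regimes. For $\sqrt{\kappa}\le\chi\le\kappa$, the optimal number of rounds per digit is $(\kappa\chi)^{1/4+o(1)}$. For $\chi=1+\kappa^{-\beta}$, the optimal convergence factor tends to $\tan\frac{\pi}{4+8\beta}$, whereas with two variables it tends to zero.
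\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Shared Variables, Hessian Similarity, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}

In federated learning \cite{fedavg}, clients fit a common model by alternating local computation with averaging at a parameter server. When their data differ, plain local training settles at a wrong point. SCAFFOLD \cite{scaffold}, FedTrack \cite{fedtrack}, and FedLin \cite{fedlin} repair this by averaging a second variable in addition to the model. In \cite{fedcet}, Liu and Wang propose FedCET, which adapts NIDS \cite{nids} to local training. It converges linearly although the server averages the same single variable in every round, so it sends half as much per round. We ask how far this result can be improved. If the clients may use any amount of memory and local computation, can one variable always do the work of two?

In terms of the condition number $\kappa$ alone, it can. FedSplit \cite{fedsplit} and ProxSkip \cite{proxskip} share one variable and need $O(\sqrt{\kappa})$ rounds per digit, which matches the lower bound of \cite{arjevani}. However, local Hessians are often ill-conditioned in the same directions, for example when clients have similar features but different labels. Two-variable methods exploit this. In \cite{dane}, DANE is proposed, which averages gradients and local solutions. In \cite{giant}, it is shown that on least squares this iteration has a convergence factor governed by the spectral similarity of the Hessians, independently of $\kappa$. In \cite{tovmasyan}, the two-variable form of SCAFFOLD is shown to benefit from Hessian similarity beyond quadratics, with lower bounds for that particular method. For Hessians that agree up to a constant factor, we know of no one-variable guarantee better than $O(\sqrt{\kappa})$ and no lower bound that separates one variable from two.

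Limits of time-invariant algorithms have been studied in other settings. In \cite{scli}, such algorithms are bounded through their characteristic polynomials. In \cite{canonical}, a state-space model is used to show that a decentralized algorithm needs at least two states per agent. In \cite{ugrinovskii,wu}, the optimality of the heavy-ball method is derived from the gain-margin theory of \cite{tannenbaum}, and \cite{ozaslan} extends this approach to equality constraints. We borrow from that theory the idea that robust convergence forces a holomorphic function to omit certain values, after which the Schwarz lemma bounds the rate. In our setting each client knows its own Hessian exactly. The omitted values come from the unknown angle between the eigenvectors of different clients.

In this paper, we prove that the best one-variable rate deteriorates with $\kappa$ at every fixed level of similarity, and that the resulting number of rounds is not bounded by any polynomial in the two-variable number. We then construct one-variable algorithms, based on fractional powers of the local Hessians, that nearly attain the lower bounds. The optimal rate is identified asymptotically both for weakly similar and for nearly identical Hessians. In between, the upper and lower exponents differ by a constant factor.

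\section{Preliminaries}
\subsection{Notations}

We write $\Vert\cdot\Vert$ for the Euclidean or spectral norm, $v^*$ for the conjugate transpose of a complex vector $v$, and $\preceq$ for the semidefinite order. Functions of a symmetric matrix are defined through its eigenvalues, entry by entry for matrix-valued functions. Logarithms are natural unless a base is shown. For $0<\rho<1$, let $\Dr=\{w\in\mathbb{C}:|w|<1/\rho\}$. For $m\ge1$, define
\begin{align*}
\mathcal{H}(m)=\int_0^m\frac{d\xi}{\lceil \xi\rceil},\qquad \mathcal{L}(m)=G-1+\theta,
\end{align*}
where the integer $G\ge1$ and $\theta\in(0,1]$ are determined by $m+1=2^{G-1}(1+\theta)$. For integer $m$, we have $\mathcal{H}(m)=1+\frac12+\cdots+\frac1m$. Both functions equal $(m+1)/2$ on $[1,2]$, and
\begin{align}\label{HL}
\mathcal{H}(m)\ge\log(1+m),\qquad \mathcal{L}(m)\le\log_2(1+m).
\end{align}

\subsection{Problem Settings}

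A set of $N\ge2$ clients solves
\begin{align*}
\min_{x\in\mathbb{R}^n}\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac12x^{\bf T}H_ix-b_i^{\bf T}x,
\end{align*}
where only client $i$ knows the symmetric matrix $H_i$ and the vector $b_i$. This is the estimation problem of \cite[Sec.~IV]{fedcet} with general measurement matrices. We scale the strong convexity constant to one and fix $1<\chi\le\kappa$.

\begin{assumption}\label{as1}
Every client satisfies $\I\preceq H_i\preceq\kappa\I$.
\end{assumption}

\begin{assumption}\label{as2}
There is a matrix $H_0\succ0$, unknown to the algorithm, such that $H_0\preceq H_i\preceq\chi H_0$ for every client.
\end{assumption}

An \emph{instance} is a problem satisfying both assumptions, with any $N$, $n$, and $b_i$. Its solution is $x^\star=\bar H^{-1}\bar b$, where bars denote averages over the clients. For $\chi=\kappa$, Assumption \ref{as2} adds nothing. We use throughout
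\begin{align*}
q=\frac{(\chi-1)^2}{4\chi},\quad \lambda=\log q,\quad \ell=\log\kappa,\quad m=\frac{\log\kappa}{\log\chi}.
\end{align*}

\section{Main Results}

We first define the class of algorithms and describe the two members used for upper bounds. We then derive a constraint that every one-variable member must obey, and state the resulting rates.

\subsection{Algorithm Description}

In a \emph{$p$-variable algorithm}, client $i$ keeps a state $s_i\in(\mathbb{R}^n)^{\nu}$, for any finite $\nu$. It starts from $s_i(0)=E(H_i)b_i$, and communication round $k$ is
\begin{equation}\label{model}
\left\{
\begin{aligned}
y(k)&=\frac1N\sum_{j=1}^N C(H_j)s_j(k)\in(\mathbb{R}^n)^p,\\
s_i(k+1)&=A(H_i)s_i(k)+B(H_i)y(k).
\end{aligned}
\right.
\end{equation}
The local model is $x_i(k)=D(H_i)s_i(k)$. Here $A,B,C,D,E$ are arbitrary continuous real matrix-valued functions on $[1,\kappa]$, which may be tuned to $\kappa$ and $\chi$. The state can store $b_i$ and a copy of any linear server state. Thus (\ref{model}) allows any number of local gradient steps, exact local solves, and momentum of any order.

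FedCET, started at zero, has $p=1$ for all choices of its learning rate $\alpha$, weight $c$, and period $\tau$. Indeed, by \cite[Lemma~1]{fedcet}, a client that has sent $y_i$ and received $y$ sets
\begin{align*}
d_i\leftarrow d_i+c(y_i-y),\qquad x_i\leftarrow y_i-c\alpha(y_i-y).
\end{align*}
It obtains the next $y_i$ by applying $x\mapsto x-\alpha(H_ix-b_i+d_i)$ to $x_i$ a total of $\tau$ times. FedSplit, consensus ADMM, and the distributed heavy-ball method also have $p=1$.

The \emph{rate} of an algorithm is the supremum over all instances of
\begin{align*}
\limsup_{k\to\infty}\ \max_i\Vert x_i(k)-x^\star\Vert^{1/k}.
\end{align*}
Messages and states are not required to converge. Let $\rho_p=\rho_p(\kappa,\chi)$ be the infimum of the rates of $p$-variable algorithms, and let
\begin{align*}
R_p=\frac{1+\rho_p}{1-\rho_p}.
\end{align*}
Since $(R_p-1)/2\le1/\log(1/\rho_p)\le R_p/2$, the quantity $R_p$ measures the optimal number of rounds per digit.

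Our two-variable benchmark combines known ingredients: the preconditioner of \cite{dane,giant}, the Kantorovich inequality, and heavy-ball momentum \cite{polyak}.

\begin{lemma}\label{two}
For every $\kappa$, we have $R_2\le\sqrt{\chi}$.
\end{lemma}
\begin{proof}
Let $M=\frac1N\sum_iH_i^{-1}$. To locate the eigenvalues of $M\bar H$, we may change coordinates so that $H_0=\I$. Then $H_i+\chi H_i^{-1}\preceq(1+\chi)\I$, and averaging gives
\begin{align*}
\chi M\preceq(1+\chi)\I-\bar H\preceq\tfrac14(1+\chi)^2\bar H^{-1}.
\end{align*}
Convexity of the inverse gives $M\succeq\bar H^{-1}$. So the eigenvalues lie in $[1,1+q]$. Put
\begin{align*}
\vartheta=\frac{\sqrt{1+q}-1}{\sqrt{1+q}+1}=\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^2.
\end{align*}
In round $k$, client $i$ sends $H_ix(k)-b_i$, whose average we call $g(k)$, together with $H_i^{-1}g(k-1)$. Starting from zero, all clients update
\begin{align*}
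x(k+1)={}&x(k-1)-(1-\vartheta)^2Mg(k-1)\\
&+\vartheta^2\{x(k-1)-x(k-3)\}.
\end{align*}
The even and odd iterates each follow a heavy-ball recursion whose characteristic roots have modulus $\vartheta$. Hence $\rho_2\le\sqrt\vartheta$.
\end{proof}

Our one-variable algorithms have the form of Algorithm \ref{alg}. Since $H_iv=\nabla f_i(v)-\nabla f_i(0)$, they use only finitely many local gradients per round.

\begin{algorithm}
\caption{One-Variable Filtered Averaging}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: real polynomials $\phi_1,\dots,\phi_\nu$, and $x(k)=0$ for $k<0$.
\FOR{$k=0,1,2,\dots$}
\STATE Client $i$ sends $b_i-\sum_{j=1}^{\nu}\phi_j(H_i)x(k-j)$.
\STATE The server returns the average, which is $x(k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The polynomials are obtained from a scalar function $\Phi(w,h)$. For any such function, write $\bar\Phi(w)=\frac1N\sum_i\Phi(w,H_i)$.

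\begin{lemma}\label{realize}
Let $\Phi$ be continuous on $\Dr\times[1,\kappa]$, holomorphic in $w$, and real for real $w$, with
\begin{align}\label{interp}
\Phi(0,h)=1,\qquad\Phi(1,h)=h.
\end{align}
Suppose that the smallest singular value of $\bar\Phi(w)$ is at least $\varepsilon>0$ for all $w\in\Dr$ and all instances. Then, for every $\rho'\in(\rho,1)$, some choice of polynomials gives Algorithm \ref{alg} a rate of at most $\rho'$. In particular, $\rho_1\le\rho$.
\end{lemma}
\begin{proof}
Write $\Phi=1+w(h-1)+w(1-w)\Theta$. The function $\Theta$ is holomorphic in $w$ and, by Cauchy's formula, jointly continuous. Truncate its Taylor series in $w$ and approximate the coefficients by real polynomials in $h$. This yields a polynomial $P(w,h)=1+\sum_{j=1}^\nu\phi_j(h)w^j$ that satisfies (\ref{interp}) and is within $\varepsilon/2$ of $\Phi$ for $|w|\le1/\rho'$. So $\bar P(w)$ is invertible on that closed disc. Algorithm \ref{alg} gives
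\begin{align*}
\sum_{k\ge0}(x(k)-x^\star)w^k=\frac{\bar P(w)^{-1}\bar b-x^\star}{1-w},
\end{align*}
which has no pole there because $\bar P(1)=\bar H$.
\end{proof}

\subsection{Convergence Analysis}

Fix any one-variable algorithm whose rate is less than some $\rho<1$. With all coefficients evaluated at $h\in[1,\kappa]$, define the scalar rational functions of $w$
\begin{align*}
\Phi(w,h)&=1-wC(\I-wA)^{-1}B,\\
\Psi(w,h)&=C(\I-wA)^{-1}E,\\
F(w,h)&=w(1-w)D(\I-wA)^{-1}B.
\end{align*}
They describe how the data of one client reach another.

\begin{lemma}\label{transfer}
On every instance, the rational matrix function
\begin{align*}
T(w)=F(w,H_1)\bar\Phi(w)^{-1}\Psi(w,H_N)
\end{align*}
has no pole in $\Dr$ and satisfies $T(1)=\bar H^{-1}$.
\end{lemma}
\begin{proof}
Take $b_N=Nb$ and all other $b_i=0$. Let hats denote generating functions, such as $\hat y=\sum_ky(k)w^k$. From (\ref{model}),
\begin{align*}
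\hat s_i=(\I-wA(H_i))^{-1}\{E(H_i)b_i+wB(H_i)\hat y\}.
\end{align*}
Hence $\bar\Phi\hat y=\Psi(w,H_N)b$, where $\bar\Phi(0)=\I$, and $(1-w)\hat x_1=T(w)b$. On the other hand,
\begin{align*}
(1-w)\hat x_1=x^\star+(1-w)\sum_{k\ge0}(x_1(k)-x^\star)w^k.
\end{align*}
This series converges on $\Dr$, and $x^\star=\bar H^{-1}b$ with $b$ arbitrary.
\end{proof}

Next, we apply Lemma \ref{transfer} to clients that have the same eigenvalues but rotated eigenvectors.

\begin{lemma}\label{omit}
Let $1\le h<h'\le\kappa$, $K=h'/h$, and $r(w)=\Phi(w,h')/\Phi(w,h)$. Then $r(0)=1$ and $r(1)\in\{K,1/K\}$. On $\Dr$, the function $r$ has no zero, no pole, and no value in the closure of
\begin{align*}
\mathcal{E}=\{-e^u:\ u\in\mathbb{R},\ |u|>\log K-\lambda\}.
\end{align*}
\end{lemma}
\begin{proof}
Let $n=2$ and let $N$ be even. Taking all $H_i=h\I$ in Lemma \ref{transfer} shows that $Q=F\Psi/\Phi$ is holomorphic on $\Dr$ with $Q(1,h)=1/h$. In particular, $Q(\cdot,h)$ has finitely many zeros. The same holds for $h'$.

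Now give half of the clients $H_+$ and the others $H_-$, where
\begin{align}\label{hard}
H_\pm=h\I+(h'-h)e_\pm e_\pm^{\bf T},\quad e_\pm=(\cos t,\pm\sin t)^{\bf T}.
\end{align}
The parameter $\sigma=\sin^2t\cos^2t$ can take any value in $(0,1/4]$. For any function $\varphi$, the average of $\varphi(H_+)$ and $\varphi(H_-)$ is diagonal, with determinant
\begin{align}\label{det}
\varphi(h)\varphi(h')+\sigma\{\varphi(h')-\varphi(h)\}^2.
\end{align}
The matrices $\bar H^{-1/2}H_\pm\bar H^{-1/2}$ have unit diagonal. So their eigenvalues are $1\pm\delta$, where $\delta\ge0$ and $1-\delta^2=hh'/\det\bar H$. By (\ref{det}),
\begin{align*}
\frac{\delta^2}{1-\delta^2}=\sigma\frac{(K-1)^2}{K}\le\sigma K.
\end{align*}
The inequality $\frac{1+\delta}{1-\delta}\le\chi$ is equivalent to $\frac{\delta^2}{1-\delta^2}\le q$. Thus Assumption \ref{as2} holds with $H_0=(1-\delta)\bar H$ whenever $\sigma\le q/K$. For such $\sigma$, (\ref{det}) gives
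\begin{align}\label{key}
\{1+\sigma(r+r^{-1}-2)\}\det T=Q(w,h)Q(w,h').
\end{align}
Letting $w\to1$ and using $T(1)=\bar H^{-1}$, we get $r+r^{-1}\to K+K^{-1}$. Hence $r(1)\in\{K,1/K\}$, and $r$ is not constant.

Suppose that $r(w_0)=-e^u\in\mathcal{E}$ with $w_0\in\Dr$. The choice $\sigma=(e^u+e^{-u}+2)^{-1}$ is allowed, since it is at most $\min\{1/4,e^{-|u|}\}$. It makes the first factor in (\ref{key}) vanish at $w_0$. As $T$ has no pole, $Q(w_0,h)Q(w_0,h')=0$. So only finitely many points of $\Dr$ are mapped into $\mathcal{E}$. But $r(\Dr)$ is open in the Riemann sphere and $\mathcal{E}$ has no isolated points. Therefore $r(\Dr)$ misses the closure of $\mathcal{E}$, which contains $0$ and $\infty$.
\end{proof}

These constraints add up over intermediate curvatures. This is the source of the harmonic numbers.

\begin{lemma}\label{slits}
There is a holomorphic function $V$ on $\Dr$ with $V(0)=0$ and $V(1)=\ell$ such that:
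\begin{itemize}
\item[(i)] if $|\im V(w)|=j\pi$ for an integer $j\ge1$, then $|\re V(w)|<\ell-j\lambda$;
\item[(ii)] if $\im V(w)$ is an odd multiple of $\pi$, then $|\re V(w)|<\ell-\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{omit}, $v(w,h)=\log\{\Phi(w,h)/\Phi(w,1)\}$ is holomorphic on $\Dr$, with the branch $v(0,h)=0$. It is real for real $w$, so $v(1,\kappa)=\pm\ell$. Take $V=\pm v(\cdot,\kappa)$ with the same sign. Then (ii) is Lemma \ref{omit} for the pair $(1,\kappa)$.

The ratio defining $v$ has at most $2\nu$ zeros and $2\nu$ poles, all outside $\Dr$. So the $k$th Taylor coefficient of $v$ is at most $4\nu\rho^k/k$ in modulus. Each coefficient is continuous in $h$, and hence so is $v(w,h)$.

Suppose that $\im v(w,\kappa)=j\pi$; the negative case is symmetric. By the intermediate value theorem, there are $1=h_0<h_1<\cdots<h_j=\kappa$ with $\im v(w,h_l)=l\pi$. Each consecutive pair has a negative ratio $r(w)$, so Lemma \ref{omit} gives
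\begin{align*}
|\re\{v(w,h_l)-v(w,h_{l-1})\}|<\log(h_l/h_{l-1})-\lambda.
\end{align*}
Summing over $l$ proves (i).
\end{proof}

Lemma \ref{slits} confines $V$ to a slit domain in which $0$ and $\ell$ are far apart in the hyperbolic metric. This gives the lower bounds.

\begin{theorem}\label{lower}
The following bounds hold, even if the instances are restricted to $n=2$ and any fixed even $N$.
\begin{itemize}
\item[(i)] If $q>1$, that is, $\chi>3+2\sqrt2$, then
\begin{align*}
R_1\ge\tfrac1{12}\,q^{\mathcal{H}(\ell/\lambda)/2}\ge\tfrac1{12}\,q^{\mathcal{H}(m)/2}.
\end{align*}
\item[(ii)] If $q\le1$, then
\begin{align*}
\rho_1\ge\tan\Big(\frac\pi4\cdot\frac{\log\kappa}{\log(\kappa/q)+4}\Big).
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app_lower}.
\end{proof}

Algorithm \ref{alg} comes close to both bounds, for all $n$ and $N$.

\begin{theorem}\label{upper}
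\begin{itemize}
\item[(i)] For every $\eta\in(0,1/2]$, there is a constant $C_\eta$ such that, for all $1<\chi\le\kappa$,
\begin{align*}
R_1\le(C_\eta\chi)^{\mathcal{L}(m)/(2-2\eta)}.
\end{align*}
\item[(ii)] For every $\beta>0$,
\begin{align*}
\limsup_{\kappa\to\infty}\rho_1(\kappa,1+\kappa^{-\beta})\le\tan\frac{\pi}{4+8\beta}.
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app_upper}.
\end{proof}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] There are absolute constants $C_1,C_2>0$ such that, for all $6\le\chi\le\kappa$,
\begin{align*}
\tfrac1{12}(1+m)^{C_1\log\chi}\le R_1\le(1+m)^{C_2\log\chi}.
\end{align*}
For fixed $\chi\ge6$, therefore, $R_1$ grows between two powers of $\log\kappa$, while $R_2$ stays bounded.
\item[(ii)] If $\sqrt\kappa\le\chi\le\kappa$ and $\kappa\to\infty$, then $R_1=(\kappa\chi)^{1/4+o(1)}$.
\item[(iii)] If $\chi=1+\kappa^{-\beta}$ with $\beta>0$ fixed and $\kappa\to\infty$, then $\rho_1\to\tan\frac{\pi}{4+8\beta}$, while $\rho_2\le\kappa^{-\beta}/4$.
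\end{itemize}
\end{corollary}
\begin{proof}
For (i), use (\ref{HL}), the choice $\eta=1/2$, and the fact that $\log q/\log\chi$ has a positive lower bound on $\chi\ge6$. For (ii), we have $m\in[1,2]$, $q\sim\chi/4$, and $\chi^{(m+1)/4}=(\kappa\chi)^{1/4}$, and $\eta$ can be arbitrarily small. For (iii), use $\log(\kappa/q)=(1+2\beta)\ell+O(1)$ and Lemma \ref{two}.
\end{proof}

\begin{remark}
Theorem \ref{lower} limits the number of distinct variables, in the sense of \cite{fedcet}, and is not a bandwidth bound. If the rule may alternate between rounds, the two variables of Lemma \ref{two} can be sent in turn, as FedLin does with its own two. Keeping one of the two interleaved sequences then gives the same rate with one vector per round. Thus a schedule of period two beats every time-invariant one-variable rule by an unbounded factor. In the centralized setting of \cite{wu}, periodic schedules give no gain in rate.
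\end{remark}

\begin{remark}
Theorem \ref{lower} also covers the expected error of randomized algorithms whose mean states obey (\ref{model}), because $\mathbb{E}\Vert x_i-x^\star\Vert\ge\Vert\mathbb{E}x_i-x^\star\Vert$. This includes ProxSkip \cite{proxskip}, whose numbers of local steps are independent and identically distributed across rounds.
\end{remark}

\begin{remark}
A separation persists if Assumption \ref{as2} is replaced by the additive condition $\Vert H_i-H_j\Vert\le\epsilon$, with $0<\epsilon\le1$. The pair (\ref{hard}) with $(h,h')=(1,\kappa)$ satisfies it when $\sigma\le(\epsilon/2\kappa)^2$. So (\ref{tan}) in Appendix \ref{app_lower} holds with $\ell'=2\log(2\kappa/\epsilon)$. As $\kappa\to\infty$, this lower bound tends to $\tan(\pi/8)=\sqrt2-1$, however small $\epsilon$ is. Lemma \ref{two}, with $\chi=(1+\epsilon)^2$, gives a rate below $\epsilon/2$.
\end{remark}

\section{Numerical Evaluations}

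Table \ref{tab} evaluates the formulas of Theorem \ref{lower}(ii) and Lemma \ref{two}; it involves no simulation. To charge the two-variable method for its second vector, we compare $\rho_1$ with $\sqrt{\rho_2}$. At $\kappa=10^4$, every one-variable algorithm already sends more vectors per digit in the worst case. The experiment in \cite{fedcet} has identity measurement matrices, so $\kappa=\chi=1$ there and this effect cannot appear.

\begin{table}[h]
\centering
\caption{Convergence factor per transmitted vector}\label{tab}
\begin{tabular}{c|ccc|c}
\hline
 & \multicolumn{3}{c|}{One variable, at least} & Two variables, at most\\
$\chi$ & $\kappa=10^4$ & $10^8$ & $10^{12}$ & any $\kappa$\\
\hline
$1.1$ & $0.39$ & $0.55$ & $0.64$ & $0.16$\\
$2$ & $0.51$ & $0.67$ & $0.75$ & $0.42$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

One shared variable suffices to remove client drift, but it cannot fully exploit similar curvature. We have bounded the loss from both sides for all algorithms of the form (\ref{model}) and identified it asymptotically in two regimes. For $\kappa=\chi^m$ with $m>2$, the exact exponent of $\chi$ remains open between $\mathcal{H}(m)/2$ and $\mathcal{L}(m)/2$, whose ratio is at most $1/\log2<1.45$. The lower bounds carry over to any larger class of losses. The upper bounds are proved only for quadratics, and we have not optimized their memory or local work.

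\appendices

\section{Proof of Theorem \ref{lower}}\label{app_lower}

Let $V$ be given by Lemma \ref{slits}, whose proof used only $n=2$ and one even $N$. It suffices to prove the bounds for $\rho$, which is any number in $(0,1)$ above the rate of the algorithm.

\textbf{(i)} Remove from $\mathbb{C}$ the closed sets
\begin{align*}
\{z:\ |\im z|=j\pi,\ |\re z|\ge\ell-j\lambda\},\qquad j\ge1,
\end{align*}
and let $\Omega$ be the remaining component that contains $\mathbb{R}$. Then $V(\Dr)\subset\Omega$. The domain $\Omega$ is symmetric about $\mathbb{R}$, and it is simply connected because every removed piece is a ray or a line. Let $g$ map it conformally onto $\{|\im z|<\pi/2\}$ with $g(0)=0$ and $g'(0)>0$. By symmetry, $g$ is real and increasing on $\mathbb{R}$. Put $d=g(\ell)$. The Schwarz lemma, applied to $\tanh(g(V)/2)$, gives $\tanh(d/2)\le\rho$, that is,
\begin{align}\label{schwarz}
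e^d\le\frac{1+\rho}{1-\rho}.
\end{align}

We bound $d$ by the classical length--area argument \cite{ahlfors}. For $\xi\in(0,\ell)$, let $j(\xi)=\lceil(\ell-\xi)/\lambda\rceil$. The segment $\{\xi+\mathrm{i}y:|y|<\pi j(\xi)\}$ lies in $\Omega$ and has both ends on $\partial\Omega$. Its image passes through $[0,d]$ and leaves every compact subset of the strip in both directions.

Let $\Sigma$ be the set of points at distance less than $\pi/2$ from $[0,d]$. Its area is $\pi d+\pi^3/4$, and the image of each segment has length at least $\pi$ inside $\Sigma$. The Cauchy--Schwarz inequality gives
\begin{align*}
\frac{\pi^2}{2\pi j(\xi)}\le\int_{|y|<\pi j(\xi)}\big(|g'|^2\,\mathbf{1}_{g\in\Sigma}\big)(\xi+\mathrm{i}y)\,dy.
\end{align*}
Integrating over $\xi$ and using the injectivity of $g$, we obtain
\begin{align*}
\frac\pi2\lambda\mathcal{H}(\ell/\lambda)\le\pi d+\frac{\pi^3}4.
\end{align*}
Together with (\ref{schwarz}) and $e^{\pi^2/4}<12$, this proves the first inequality. The second follows from $\lambda<\log\chi$.

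\textbf{(ii)} Let $\ell'=\ell-\lambda\ge\ell$. Now let $\Omega$ be the plane without the rays $\{\im z\in\pi+2\pi\mathbb{Z},\ |\re z|\ge\ell'\}$. It is simply connected and contains $V(\Dr)$. These rays are exactly the set where $\cosh\ell'+\cosh z\in(-\infty,0]$. Hence
\begin{align*}
\gamma(z)=(\cosh\ell'+\cosh z)^{-1/2},\qquad\psi(z)=\int_0^z\gamma
\end{align*}
are holomorphic on $\Omega$, with the principal square root. Put $\psi_\infty=\int_0^\infty\gamma$.

The function $\gamma$ is $2\pi\mathrm{i}$-periodic and real on the imaginary axis, so $\re\psi$ is periodic. On $|\im z|<\pi$, the function $\psi$ extends continuously to the boundary, since the singularities of $\gamma$ are integrable. It tends to $\pm\psi_\infty$ as $\re z\to\pm\infty$. Along the rays $\gamma$ is purely imaginary, so $\re\psi=\pm\psi_\infty$ on them. The maximum principle gives $|\re\psi|<\psi_\infty$ on $\Omega$.

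Thus $\tan(\pi\psi(V)/(4\psi_\infty))$ maps $\Dr$ into the unit disc and vanishes at $0$. By the Schwarz lemma, its value at $1$ is at most $\rho$. On $[0,\infty)$, the function $\gamma$ decreases, and $\gamma(\xi)\le2\gamma(\ell')e^{(\ell'-\xi)/2}$. Therefore
\begin{align*}
\psi(\ell)\ge\ell\gamma(\ell),\qquad\psi_\infty-\psi(\ell)\le(\ell'-\ell+4)\gamma(\ell).
\end{align*}
We conclude that
\begin{align}\label{tan}
\rho\ge\tan\frac{\pi\psi(\ell)}{4\psi_\infty}\ge\tan\Big(\frac\pi4\cdot\frac{\ell}{\ell'+4}\Big),
\end{align}
which proves (ii).

\section{Proof of Theorem \ref{upper}}\label{app_upper}

In both parts, we construct a function $\Phi$ for Lemma \ref{realize}.

\textbf{(i)} The average of the matrices $\varphi(H_i)$ is invertible if the values of $\varphi$ lie in an open half-plane bounded by a line through the origin. The next lemma allows the half-plane to change across every interval, of ratio $\chi$ times a constant, on which $\varphi$ is nearly constant.

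\begin{lemma}\label{barrier}
Let $0<\eta\le1/2$ and $\Gamma=(200/\eta)^2$. Let $a:(0,\infty)\to(0,\infty)$ be nondecreasing with $a(h)/h$ nonincreasing, and let $\varphi:(0,\infty)\to\mathbb{C}$ satisfy $|\varphi|\le2a$. Let $0=c_0<c_1<\cdots<c_{k+1}=\infty$, with $k\ge0$ and $c_{j+1}\ge\Gamma\chi c_j$. Assume that:
\begin{itemize}
\item[(a)] for $1\le j\le k$, on $\mathcal{B}_j=[c_j/\Gamma,\Gamma\chi c_j]$ we have $a(c_j)/2\le a\le2a(c_j)$ and $|\varphi-\varphi(c_j)|\le a/\Gamma$;
\item[(b)] for $0\le j\le k$, there is $u_j\in\mathbb{C}$ with $|u_j|=1$ and $\re(u_j\varphi)\ge\eta a$ on $\mathcal{I}_j=[c_j/\Gamma,\Gamma\chi c_{j+1}]\cap(0,\infty)$.
\end{itemize}
Then, on every instance, the smallest singular value of $\frac1N\sum_i\varphi(H_i)$ is at least $\eta a(1)/2$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app_barrier}.
\end{proof}

We deform the function $h$ into the constant $1$ by flattening it on one interval, then on two more, then on four more, and so on. The intervals that are already flat separate those being flattened.

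\emph{Construction.} Take $G$ and $\theta$ from the definition of $\mathcal{L}(m)$, and set
\begin{align*}
W_g=\log(\Gamma^2\chi)\ \ (1\le g<G),\qquad W_G=\theta\log\chi.
\end{align*}
On the axis $\xi=\log h$, place $2^G-1$ consecutive intervals, called zones, starting at $0$. A zone whose index is an odd multiple of $2^{G-g}$ has generation $g$ and length $W_g$. The total length is at least $(2^{G-1}-1+2^{G-1}\theta)\log\chi=\ell$. For a zone $Z$, let $g(Z)$ be its generation and let $\omega_Z(\xi)$ be the fraction of $Z$ that lies to the left of $\xi$.

Let $\Delta\ge1$ be a large constant depending only on $\eta$. Put $t_1=0$ and $t_{g+1}=t_g+W_g/2+2\Delta$. For $|\im\zeta|<(1-\eta)\pi/2$, define
\begin{align*}
J_g(\zeta)&=2\log\frac{1+e^{\zeta-t_g}}{1+e^{\zeta-t_g-W_g/2}},\\
S(\zeta,\xi)&=\xi-\sum_ZJ_{g(Z)}(\zeta)\,\omega_Z(\xi).
\end{align*}
With $y=e^{\zeta-t_g}$, which has positive real part, we have
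\begin{align*}
J_g=\int_{e^{-W_g/2}}^1\frac{2y\,ds}{1+sy},\quad W_g-J_g=\int_{e^{-W_g/2}}^1\frac{2\,ds}{s(1+sy)}.
\end{align*}
Both integrands have positive real part, and $|1+sy|\ge\max\{1,s|y|\}$. Moreover, $\arg(1+sy)$ lies between $0$ and $\im\zeta$. It follows that
\begin{gather}
0\le\re J_g\le W_g,\qquad|\im J_g|\le(1-\eta)\pi,\label{J1}\\
|J_g|\le2e^{\re\zeta-t_g},\quad|W_g-J_g|\le2e^{t_g+W_g/2-\re\zeta}.\label{J2}
\end{gather}

Let $\zeta_0=t_G+W_G/2+\Delta+G$ and $\zeta_1=-\Delta-G$. By (\ref{J2}), the functions
\begin{align*}
e_0&=\sum_Z\{W_{g(Z)}-J_{g(Z)}(\zeta_0)\}\omega_Z,\\
e_1&=-\sum_ZJ_{g(Z)}(\zeta_1)\omega_Z
\end{align*}
are at most $2e^{-\Delta}$ in modulus. For $\xi\in[0,\ell]$, we have $S(\zeta_0,\xi)=e_0(\xi)$ and $S(\zeta_1,\xi)=\xi+e_1(\xi)$. Define
\begin{align*}
\zeta(w)=\zeta_0-(1-\eta)\log\frac{1+\rho w}{1-\rho w},
\end{align*}
where $\rho$ is chosen so that $\zeta(1)=\zeta_1$. This function maps $\Dr$ into the strip above, and $\rho\ge1/2$ because $\zeta_0-\zeta_1>\log3$. Finally, set
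\begin{align*}
\Phi(w,e^\xi)=\exp\{S(\zeta(w),\xi)-(1-w)e_0(\xi)-we_1(\xi)\}.
\end{align*}
This function is continuous, holomorphic in $w$, real for real $w$, and satisfies (\ref{interp}). The two correction terms have total modulus at most $10e^{-\Delta}$.

\emph{Invertibility.} Fix $w\in\Dr$ and write $\zeta=\zeta(w)$. We apply Lemma \ref{barrier} to $\varphi=\Phi(w,\cdot)$ and $a(e^\xi)=\exp\re S(\zeta,\xi)$. By (\ref{J1}), the slope of $\re S$ in $\xi$ lies in $[0,1]$, so $a$ has the required monotonicity. Also, $a(1)=1$, and $|\varphi|\le2a$ for large $\Delta$.

Let $g$ be the first index below $G$ with $\re\zeta\le t_{g+1}-\Delta$, or $g=G$ if there is none. From (\ref{J2}),
\begin{align*}
|W_{g'}-J_{g'}|&\le2e^{-\Delta}&&(g'<g),\\
|J_{g+d}|&\le2e^{-d\Delta}&&(1\le d\le G-g).
\end{align*}
Take the intervals $\mathcal{B}_j$ to be the exponentials of the zones of generation less than $g$. They have the ratio $\Gamma^2\chi$ and the spacing that the lemma requires. On such a zone $Z$, the function $S$ equals a constant plus $(W_{g(Z)}-J_{g(Z)})\omega_Z$, so it varies by at most $2e^{-\Delta}$. Hence (a) holds for large $\Delta$.

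Each $\mathcal{I}_j$ covers at most two zones of generation less than $g$, one zone of generation $g$, and $2^d$ zones of generation $g+d$. Thus $\im S$ varies on it by at most
\begin{align*}
(1-\eta)\pi+4e^{-\Delta}+\sum_{d\ge1}2^{d+1}e^{-d\Delta}.
\end{align*}
Choosing $u_j$ to center this range gives
\begin{align*}
\re(u_j\varphi)\ge\{\sin(\pi\eta/2)-O(e^{-\Delta})\}a,
\end{align*}
with an absolute implied constant. Since $\sin(\pi\eta/2)>\eta$, (b) holds for large $\Delta$. Lemmas \ref{barrier} and \ref{realize} now give $\rho_1\le\rho$.

\emph{Rate.} By the choice of $\rho$,
\begin{align*}
(1-\eta)\log R_1&\le\zeta_0-\zeta_1\\
&\le\tfrac12\mathcal{L}(m)\log\chi+G(\log\Gamma+2\Delta+2).
\end{align*}
Since $G\le2\mathcal{L}(m)$, (i) holds with $\log C_\eta=4(\log\Gamma+2\Delta+2)$.

\textbf{(ii)} Fix $s_0\in(1,1+2\beta)$, put $\rho_0=\tan\frac{\pi}{4s_0}$, and fix $\rho\in(\rho_0,1)$. Take
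\begin{align*}
\Phi(w,h)=h^{s(w)},\qquad s(w)=\frac{4s_0}\pi\arctan(\rho_0w).
\end{align*}
Then (\ref{interp}) holds. On $\Dr$, we have $|\re s|<s_0$, and $|\im s|$ is bounded by a constant independent of $\kappa$.

Let $X_i=H_i^{s/2}H_0^{-s/2}$. Since $\chi\le2$, the eigenvalues of $H_0$ and $H_i$ lie in $[1/2,\kappa]$. Integrating over the boundary of $\{1/4\le|z|\le2\kappa,\ \re z\ge0\}$ gives
\begin{align*}
X_i-\I=\frac1{2\pi\mathrm{i}}\oint{}&z^{s/2}(z\I-H_i)^{-1}(H_i-H_0)\\
&\times(z\I-H_0)^{-1}H_0^{-s/2}\,dz.
\end{align*}
On this contour, $|z-h|\ge(|z|+h)/3$ for $h\in[1/2,\kappa]$, so $\Vert(z\I-H_i)^{-1}H_i^{1/2}\Vert\le\frac32|z|^{-1/2}$. Assumption \ref{as2} gives
\begin{align*}
\Vert H_i^{-1/2}(H_i-H_0)H_0^{-1/2}\Vert\le\chi-1=\kappa^{-\beta}.
\end{align*}
Writing $y=|z|/h$, the norm of the integrand is therefore at most a constant times
\begin{align*}
\frac{\kappa^{-\beta}}{|z|}\max_{\frac1{4\kappa}\le y\le4\kappa}\frac{y^{(1+\re s)/2}}{1+y}\le\frac{\kappa^{-\beta}(4\kappa)^{(s_0-1)/2}}{|z|}.
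\end{align*}
Thus $\Vert X_i-\I\Vert=O(\kappa^{(s_0-1)/2-\beta}\log\kappa)$, uniformly over $w$ and over instances. For large $\kappa$, this is at most $1/3$, and then
\begin{align*}
H_0^{-s/2}\bar\Phi(w)H_0^{-s/2}=\frac1N\sum_{i=1}^NX_i^{\bf T}X_i
\end{align*}
is within $7/9$ of $\I$. The smallest singular value of $\bar\Phi(w)$ is then at least $\frac29\kappa^{-s_0}$, and Lemma \ref{realize} gives $\rho_1\le\rho$. Letting $\rho\downarrow\rho_0$ and $s_0\uparrow1+2\beta$ proves (ii).

\section{Proof of Lemma \ref{barrier}}\label{app_barrier}

Let $P_j$ be the spectral projection of $H_0$ for $(c_j,c_{j+1}]$. The matrix $U=\sum_ju_jP_j$ is unitary and is the same for all clients. It suffices to show, for each $H=H_i$ and $v\in\mathbb{C}^n$, that
\begin{align}\label{goal}
\re\{v^*U\varphi(H)v\}\ge\tfrac12\eta a(1)\Vert v\Vert^2,
\end{align}
because (\ref{goal}) can be averaged over $i$. Write $v_j=P_jv$, $a_j=a(c_j)$, and $z_j=\Vert a(H)^{1/2}v_j\Vert$.

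For every $c>0$, we have $a(h)\ge a(c)h/(h+c)$. Since $H\succeq H_0$, this gives $a(H)\succeq a(c)H_0(H_0+c\I)^{-1}$. Take $c=c_{j+1}$ and $c=c_j$, and use $H\preceq\chi H_0$ and $H^{-1}\preceq H_0^{-1}$, respectively. We obtain
\begin{align}
\Vert H^{1/2}v_j\Vert^2&\le\frac{2\chi c_{j+1}}{a_{j+1}}z_j^2&&(j<k),\label{up}\\
\Vert H^{-1/2}v_j\Vert^2&\le\frac{2}{a_jc_j}z_j^2&&(j\ge1).\label{down}
\end{align}
We now bound the terms $u_jv_j^*\varphi(H)v_l$ by splitting the spectrum of $H$.

\emph{Diagonal terms.} Above $\mathcal{B}_{j+1}$, we have $a(h)\le2a_{j+1}h/(\Gamma\chi c_{j+1})$. By (\ref{up}), this part of the spectrum contributes at most $4z_j^2/\Gamma$ to $z_j^2$. Below $\mathcal{B}_j$, we have $a(h)\le a_jc_j/(\Gamma h)$. By (\ref{down}), that part contributes at most $2z_j^2/\Gamma$. Hence (b) and $|\varphi|\le2a$ yield
\begin{align*}
\re\{u_jv_j^*\varphi(H)v_j\}\ge(\eta-15/\Gamma)z_j^2.
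\end{align*}

\emph{Adjacent terms.} Let $l=j+1$. Since $v_j^*v_l=0$, we may replace $\varphi$ by $\tilde\varphi=\varphi-\varphi(c_l)$.
\begin{itemize}
\item On $\mathcal{B}_l$, the contribution is at most $z_jz_l/\Gamma$ by (a).
\item Above $\mathcal{B}_l$, we have $|\tilde\varphi|\le4a$. The bound $4z_j^2/\Gamma$ just proved limits the contribution to $8z_jz_l/\sqrt\Gamma$.
\item Below $\mathcal{B}_l$, we have $|\tilde\varphi|\le4a_l$ and $h\le2c_la(h)/(\Gamma a_l)$. Inserting $H^{1/2}H^{-1/2}$ and using (\ref{down}) for $v_l$ bounds the contribution by
\begin{align*}
4a_l\sqrt{\frac{2c_l}{\Gamma a_l}}\sqrt{\frac{2}{a_lc_l}}\,z_jz_l=\frac{8z_jz_l}{\sqrt\Gamma}.
\end{align*}
\end{itemize}
Thus $|v_j^*\varphi(H)v_l|\le17z_jz_l/\sqrt\Gamma$.

\emph{Distant terms.} Let $l\ge j+2$. For $h\le c_l$, use $|\varphi|\le2a_l$ and (\ref{down}). For $h>c_l$, use $|\varphi|\le2\sqrt{a_lh/c_l}\sqrt{a(h)}$. Together these give
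\begin{align*}
|v_j^*\varphi(H)v_l|\le5\sqrt{a_l/c_l}\,\Vert H^{1/2}v_j\Vert\,z_l.
\end{align*}
For $1\le d<k$, (a) and the monotonicity of $a(h)/h$ imply
\begin{align*}
\frac{a_{d+1}}{c_{d+1}}\le\frac{a(\Gamma\chi c_d)}{\Gamma\chi c_d}\le\frac2{\Gamma\chi}\cdot\frac{a_d}{c_d}.
\end{align*}
Iterating this inequality and using (\ref{up}), we get
\begin{align*}
|v_j^*\varphi(H)v_l|\le5\sqrt2\,(2/\Gamma)^{(l-j-1)/2}z_jz_l.
\end{align*}
These coefficients sum to at most $20/\sqrt\Gamma$ over $l-j\ge2$.

The same bounds hold with $v_j$ and $v_l$ interchanged. Since $\sum_jz_jz_{j+d}\le\sum_jz_j^2$ for every $d$,
\begin{align*}
\re\{v^*U\varphi(H)v\}\ge\Big(\eta-\frac{15}\Gamma-\frac{74}{\sqrt\Gamma}\Big)\sum_jz_j^2\ge\frac\eta2\sum_jz_j^2.
\end{align*}
Finally, $H\succeq\I$ gives $\sum_jz_j^2\ge a(1)\Vert v\Vert^2$, which proves (\ref{goal}).

\end{document}
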